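# The Price of Not Interrupting Workers in Asynchronous Nonconvex Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex optimization by $n$ asynchronous workers whose speeds vary in time, under gradient noise with a bounded $p$th central moment, $p\in(1,2]$. Let $D=L\Delta/\epsilon^2$ and $B=\max\{1,(\sigma/\epsilon)^{p/(p-1)}\}$. The known lower bound requires order $D$ consecutive time windows, in each of which the workers can compute order $B$ gradients. Wu and Luo state that this bound is attained by a method that neither knows the speeds nor interrupts a computation. We show that no zero-respecting method of this kind attains it. When the speeds are unknown but fixed in advance and the success probability is $3/4$, the optimal window size is $\Theta(B+\min\{\sqrt{nB},DB\})$. It is attained by leaving random workers idle, whereas methods that keep all workers busy need $\Theta(B+n)$. We also find the optimal dependence on the number of permitted interruptions, and on the failure probability $\delta\le1/4$ when $\log(1/\delta)\le2\min\{B,\sqrt D\}$. Doubling all speeds removes the gap, and no smaller factor does so for all $n$.

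## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)],\tag{1}$$
where $f$ is $L$-smooth, possibly nonconvex, and has initial gap at most $\Delta$. A server seeks a point with $\|\nabla f(x)\|\le\epsilon$, using $n$ workers that compute stochastic gradients. The noise has $p$th central moment at most $\sigma^p$. Throughout,
$$D:=\frac{L\Delta}{\epsilon^2},\qquad B:=\max\Big\{1,\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big\}.$$
A single machine needs $\Theta(DB)$ stochastic gradients [10, 11, 12, 14].

For constant worker speeds and $p=2$, Mishchenko et al. [5] analyzed the running time of asynchronous SGD. Tyurin and Richtárik [3] found the optimal time and attained it with Rennala SGD. Ringmaster ASGD [4] attains it with a delay threshold, and recent work shows that neither discarding gradients nor deactivating workers is needed in this setting [9].

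Tyurin [2] introduced the universal computation model, in which speeds vary arbitrarily. His lower bound consists of $\Omega(D)$ consecutive windows, each long enough for the workers to compute $\Omega(B)$ whole gradients. A method that stops all running computations at every update matches it. Ringmaster ASGD has a similar guarantee without stops, but with each worker's work divided by four before rounding down [4]. Sadiev et al. [8] note that such recursive bounds need not be comparable up to constant factors. Wu and Luo [1] extend the theory to $p\in(1,2]$. Their model has no stop operation, and they state that their method RANSGDm, which does not know the speeds, is optimal in it.

The distinction matters because interrupting a computation is expensive in practice [6]. For random computation times, Maranjyan et al. [7] show the benefit of timeouts, and Begunov and Tyurin [6] give a lower bound for methods that never stop a computation. The latter also prove that a synchronous method is optimal if fewer than 40% of the workers straggle at any moment. To our knowledge, no earlier work determines what is lost in the universal model when computations cannot be stopped and future speeds are unknown.

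We determine this loss. Our lower bounds hold for randomized zero-respecting algorithms and large $D$, and the speeds are always fixed before the algorithm runs.

- With at most $M$ interruptions and failure probability $\delta\le1/4$, the optimal window size is of order
$$U_\star:=B+\min\left\{n,\ \sqrt{\frac{nB}{\delta}},\ \frac{DB}{\delta},\ \frac{nDB}{M}\right\}.\tag{2}$$
Division by zero gives $+\infty$. The upper bound assumes $\log(1/\delta)\le2\min\{B,\sqrt D\}$, which includes $\delta=1/4$.
- The universal-model guarantee of [1, Corollary 2] therefore fails when $n/B$ and $D$ are large. No other zero-respecting method without interruptions or foresight can restore it, even if it observes the current speeds.
- Methods that keep every worker busy need windows of size $\Omega(B+n)$. When $B\ll n\le D^2B$, random idling reduces their overhead from $n/B$ to $\sqrt{n/B}$, at success probability $3/4$.
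- These gaps appear in wall-clock time when $m$ workers run at full speed in each period, but not always the same ones (Table 1). They vanish if all speeds are doubled. For $n\ge D^2B$, a gap of order $D$ survives every smaller speed-up.

## 2 Preliminaries

We start at $x_0=0$ and assume $n\ge2$ and $D\ge1$. The constant $c>0$, and those in $O,\Omega,\Theta$, depend only on $p$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For some $p\in(1,2]$ and all $x$, we have $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p$.

**Assumption 3** ([2]). Worker $i$ has a locally integrable power $\upsilon_i\ge0$, with cumulative work $V_i(t)=\int_0^t\upsilon_i$. It runs one job at a time. A job started at time $s$ at a point $x$ ends when $V_i(t)-V_i(s)$ first reaches $1$. It then returns $\nabla F(x;\xi)$ for an independent sample $\xi$. The *profile* $(\upsilon_1,\dots,\upsilon_n)$ is fixed in advance.

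**Definition 1.** An *online* algorithm may be randomized and knows all parameters except the profile. It sees the clock and the jobs that end. It may start a job on any idle worker, and it may interrupt and discard at most $M$ running jobs in total. It takes finitely many actions in bounded time. We use three further terms.

- A *monitored* algorithm additionally sees, at time $t$, the profile on $[0,t]$.
- An *always-busy* algorithm is online, has $M=0$, and never leaves a worker idle.
- A *zero-respecting* algorithm only queries or outputs points supported in the union of the supports of the gradients it has received.

The case $M=0$ is the setting of [1]. Asynchronous SGD, Ringmaster ASGD without stops, and RANSGDm are always-busy and zero-respecting. If such a method terminates, we let it keep querying the origin.

For an integer $U\ge1$, put $T_0(U)=0$ and
$$T_j(U):=\min\Big\{t\ge T_{j-1}(U):\ \sum_{i=1}^n\big\lfloor V_i(t)-V_i(T_{j-1}(U))\big\rfloor\ge U\Big\},\tag{3}$$
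with $\min\emptyset=\infty$. We call $[T_{j-1}(U),T_j(U)]$ the $j$th *window*. By induction, if $[0,t]$ contains $J$ consecutive intervals in each of which the sum of floors is at least $U$, then $T_J(U)\le t$.

**Definition 2.** An algorithm *succeeds by time $t$* if some point that it has queried or output by then satisfies $\|\nabla f(x)\|\le\epsilon$. It has a *$(J,U)$-guarantee* if it succeeds by time $T_J(U)$ with probability at least $1-\delta$, for every problem satisfying Assumptions 1–2 and every profile with $T_J(U)<\infty$.

The lower bounds of [1, 2] correspond to $J=\Theta(D)$ and $U=\Theta(B)$. An algorithm that knows the profile matches them without interruptions, since it can start only jobs that will end inside the current window.

## 3 The Algorithm and Main Results

Algorithm 1 collects batches as Rennala SGD does [3] and takes normalized minibatch steps [11]. The new part is the rule that decides which workers compute.

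**Algorithm 1 (Reserve-NSGD).** The inputs are $K,b,\eta,\rho,\alpha$ and a mode: *busy*, *reserve* or *restart*.

1. In reserve mode, put each worker in the reserve independently with probability $\rho$. In the other modes the reserve is empty.
2. For rounds $r=0,\dots,K-1$:
   - Select each worker independently with probability $\alpha$. A worker is *active* in this round unless it is in the reserve and is not selected.
   - In restart mode, interrupt every selected worker that is running a job, as long as the budget $M$ lasts.
   - Whenever an active worker is idle, start a job at $x_r$ on it. Discard the results of jobs started in earlier rounds.
   - When $b$ jobs started in this round have ended, let $g_r$ be the average of their results and set $x_{r+1}=x_r-\eta g_r/\|g_r\|$, with $0/0=0$.
3. Output a uniformly random element of $\{x_0,\dots,x_{K-1}\}$.

Jobs that end simultaneously are processed in index order, before any new job starts. We take
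$$K=\lceil1024D\rceil,\qquad b=\big\lceil32^{\frac p{p-1}}B\big\rceil,\qquad\eta=\frac\epsilon{2L},\qquad\rho=\frac\delta{16}.$$
Among the allowed modes below, we use one with the smallest $U$.

| Mode | Allowed if | Window size $U$ | Probability $\alpha$ |
|---|---|---|---|
| busy | always | $n+b$ | $0$ |
| reserve | $\rho n\ge b$ | $\lceil\min\{24\sqrt{nb/\rho},\ 2304Kb/\rho\}\rceil$ | $\sqrt{b/(\rho n')}$, where $n'=\min\{n,4KU\}$ |
| restart | $M\ge Kb$ | $\lceil3b/\alpha\rceil$ | $\min\{1,M/(2nK)\}$ |

**Theorem 1.** Let Assumptions 1–3 hold, $\delta\le1/4$, and $\log(1/\delta)\le2\min\{B,\sqrt D\}$. Algorithm 1 is online and zero-respecting, makes at most $M$ interruptions, and uses $U=O(U_\star)$. If $T_{4K}(U)<\infty$, then with probability at least $1-\delta$ it finishes by time $T_{4K}(U)$ and
$$\frac1K\sum_{r=0}^{K-1}\|\nabla f(x_r)\|\le\epsilon.$$
In particular, it has an $(O(D),O(U_\star))$-guarantee.

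For an explicit time bound, fix $\tau>0$. Let $\mathcal V_m$ be the set of profiles such that, in every period $((s-1)\tau,s\tau]$ with $s\in\mathbb N$, at least $m$ workers have power $1/\tau$ throughout. These workers may change between periods. Any $\lceil U/m\rceil$ consecutive periods allow $U$ whole jobs, which gives the following.

**Corollary 1.** Under the conditions of Theorem 1, on every profile in $\mathcal V_m$, Algorithm 1 succeeds with probability at least $1-\delta$ by time $O(\tau D(1+U_\star/m))$. It need not know $m$ or $\tau$.

## 4 The Complexity Analysis

This section outlines the proof of Theorem 1; the details are in Appendix A. The schedule of Algorithm 1 does not depend on the samples, so we can analyze the iterates and the schedule separately.

**Lemma 1.** Under the conditions of Theorem 1, the probability that all $K$ rounds are completed and $\frac1K\sum_r\|\nabla f(x_r)\|>\epsilon$ is at most $\delta/4$.

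Round $r$ starts at time $t_r$ and ends at time $t_{r+1}$, possibly infinite. In reserve mode, call a worker *eligible* in round $r$ if it is in the reserve and idle at $t_r$. In restart mode, which we first analyze without the budget, every worker is eligible. In both cases a selected eligible worker starts a job at $t_r$. Let $Y_r$ count the eligible workers with $V_i(t)-V_i(t_r)\ge1$ for some $t<t_{r+1}$. Put $Y_r=0$ if the round never starts.

**Lemma 2.** In these two modes, $\Pr\big(\sum_rY_r>2Kb/\alpha\big)\le e^{-Kb/4}$.

Lemma 2 bounds the opportunities lost by not selecting a worker. The opposite loss occurs when a selected reserve worker receives its computing power only after the round is over. It then spends that power on a stale job. There are about $\alpha\rho n$ such selections per round. Balancing $b/\alpha$ against $\alpha\rho n$ produces the square root in (2).

**Lemma 3.** Under the conditions of Theorem 1, if $T_{4K}(U)<\infty$, then $\Pr(t_K>T_{4K}(U))\le3\delta/4$.

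**Discussion.** The two groups of workers handle different profiles. If the power moves among many workers, the reserve supplies jobs that were started recently. If it returns repeatedly to the same workers, those outside the reserve finish their stale jobs and then supply fresh ones. Reserve mode can stall when all the power goes to an idle worker. Theorem 2 shows that the resulting dependence on $\delta$ is unavoidable. Random waiting is a classical device in contention resolution [16], although its purpose there is to avoid collisions.

## 5 The Lower Complexity Bounds

We use the zero-chain function of [13, 14] and the heavy-tailed oracle used in [1]. The new ingredients are a random profile and a bound on the progress that any schedule can make on it. The proofs are in Appendix B. Throughout this section $D\ge6\cdot10^4$, and the hard problem has dimension $\Theta(D)$.

### 5.1 The Universal Computation Model

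**Theorem 2.** Let $\delta\le1/4$. Suppose that a zero-respecting algorithm with at most $M$ interruptions has a $(J,U)$-guarantee.

1. If it is online, then $JU\ge cDU_\star$.
2. If it is monitored, then $JU\ge cD\big(B+\min\{n,\sqrt{nB},DB,nDB/M\}\big)$.
3. If it is always-busy, then $JU\ge cD(B+n)$.

Part 1 matches Theorem 1 throughout that theorem's range. Part 2 matches it at $\delta=1/4$, so monitoring does not help at constant confidence. Part 3 is matched by busy mode. When $n/B$ and $D$ are large, an $(O(D),O(B))$-guarantee needs $\Omega(nD)$ interruptions, which is the order used by stopping every worker in every round.

**Remark.** Corollary 2 of [1] states that RANSGDm reaches $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ within $O(D)$ windows of size $O(B)$. Its recursion omits the floors in (3), which only makes the deadline earlier. By Markov's inequality, it would give an $(O(D),O(B))$-guarantee at accuracy $4\epsilon$ with $\delta=1/4$. Theorem 2 excludes this when $n/B$ and $D$ are large, even with the floors restored. The results of [1] for constant speeds are not affected.

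### 5.2 Changing Stragglers

**Theorem 3.** Let $1\le m\le n/2$ and $\delta=1/4$. Suppose that a zero-respecting monitored algorithm with at most $M$ interruptions succeeds by time $t$ with probability at least $3/4$, on every problem and every profile in $\mathcal V_m$. Then
$$t\ge c\tau D(1+U_\star/m).$$
If the algorithm is always-busy, then $t\ge c\tau D(1+(B+n)/m)$. The hard profiles take only the values $0$ and $1/\tau$.

**Table 1.** Minimax time on $\mathcal V_m$ for zero-respecting algorithms, with $m\le n/2$ and success probability $3/4$. The first row is the known rate. The example takes $m\asymp B$ and $n\asymp D^2B$.

| Algorithms | Time, up to constants | Example |
|---|---|---|
| Known profile, or unlimited interruptions | $\tau D\,(1+B/m)$ | $\tau D$ |
| Online, no interruptions | $\tau D\,\big(1+(B+\min\{\sqrt{nB},DB\})/m\big)$ | $\tau D^2$ |
| Always-busy | $\tau D\,(1+(B+n)/m)$ | $\tau D^3$ |

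### 5.3 Faster Workers

Our hard profiles deliver power in bursts about one job long. To measure how much this matters, we use speed augmentation [15]. We run the algorithm with all powers multiplied by $\omega\ge1$, while still computing (3) from the original profile.

**Theorem 4.** Let $M=0$ and $\delta=1/4$.

1. For $\omega=2$, busy mode has a $(K,b)$-guarantee, so $JU=O(DB)$ suffices.
2. For every $\omega\in[1,2)$, any zero-respecting online algorithm with a $(J,U)$-guarantee has $JU\ge c\min\{n,D^2B\}$, where $c$ does not depend on $\omega$.

Thus a constant inside the floors of (3) is a substantive assumption. The factor $1/4$ in [4] is consistent with our results. No factor larger than $1/2$ is possible for a zero-respecting online method without interruptions that uses $O(D)$ windows of size $O(B)$ for all $n$ and $D$.

## 6 Conclusion

With unknown time-varying speeds, being unable to interrupt workers has a polynomial cost for zero-respecting methods. We determined this cost up to constants and showed that attaining it can require idle workers. Our upper bound is a high-probability statement and uses the fact that the profile cannot react to the algorithm's random choices. The exact cost for $1<\omega<2$ and $n\ll D^2B$ remains open, as does the optimal dependence on $\delta$ for monitored algorithms.

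## A The Proofs for Results in Sections 3 and 4

We use two Chernoff bounds for a sum $X$ of independent Bernoulli variables. If $\mathbb EX\le\mu$, then $\Pr(X>2\mu)\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$. Since $b\ge1024B$ and $\log(1/\delta)\le2B$, we have
$$e^{-b/4}\le\delta^{128}\le\rho.\tag{4}$$

### A.1 The Proof of Lemma 1

The argument follows the analysis of normalized minibatch SGD in [11], with a truncation. Condition on the schedule. If it completes fewer than $K$ rounds, extend the iterates using independent samples. Each $g_r$ is then an average of $b$ independent stochastic gradients at $x_r$. Write $\mathbb E_r$ for expectation given the earlier rounds.

Independent centered vectors satisfy $\mathbb E\|\sum_jX_j\|^p\le2\sum_j\mathbb E\|X_j\|^p$ for $p\in[1,2]$ [11, Lemma 10]. Hence
$$\mathbb E_r\|g_r-\nabla f(x_r)\|\le2\sigma b^{-(p-1)/p}\le\epsilon/16.$$
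Put $G_r=\|\nabla f(x_r)\|$ and $Z_r=G_r-\langle\nabla f(x_r),g_r/\|g_r\|\rangle$. Then $0\le Z_r\le2G_r$ and $Z_r\le2\|g_r-\nabla f(x_r)\|$, so $\mathbb E_rZ_r\le\epsilon/8$. Smoothness gives
$$f(x_{r+1})\le f(x_r)-\eta G_r+\eta Z_r+\eta\epsilon/4.\tag{5}$$

Let $z=2\epsilon\sqrt K$ and $\tilde Z_r=\min\{Z_r,z\}$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E_re^{\tilde Z_r/z}\le e^{\epsilon/(4z)}$. Markov's inequality yields
$$\Pr\Big(\sum_r\tilde Z_r>K\epsilon/2\Big)\le e^{-\sqrt K/8}\le e^{-4\sqrt D}\le\delta^2\le\delta/4.$$

Outside this event, $Z_r=\tilde Z_r$ for all $r$, by induction. Indeed, if this holds before round $r$, then (5) gives
$$f(x_r)-\inf f\le\Delta+\tfrac34K\eta\epsilon\le K\eta\epsilon.$$
Thus $G_r^2\le2L(f(x_r)-\inf f)\le K\epsilon^2$, and so $Z_r\le z$. Summing (5) now gives
$$\frac1K\sum_rG_r\le\frac{\Delta}{\eta K}+\frac{3\epsilon}4\le\epsilon.\qquad∎$$

### A.2 The Proof of Lemma 2

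Condition on the history at $t_r$, before the selections for round $r$. Order the eligible workers by the time at which $V_i(t)-V_i(t_r)$ reaches $1$. This order does not depend on the new selections.

The workers counted by $Y_r$ form an initial segment of this order. Fewer than $b$ of them are selected, since otherwise the round would have ended earlier. Extend the list of selections with independent $\mathrm{Bernoulli}(\alpha)$ variables, and let $W_r$ be the position of the $b$th success. Use only auxiliary variables for a round that never starts. Then $Y_r\le W_r-1$.

Given the past, $W_r$ has the law of the waiting time for $b$ successes. Hence $\sum_rW_r$ has the law of the waiting time for $Kb$ successes. If $\sum_rY_r>2Kb/\alpha$, this waiting time exceeds $\lceil2Kb/\alpha\rceil$. By the Chernoff bound, that has probability at most $e^{-Kb/4}$. ∎

### A.3 The Proof of Lemma 3

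Write $T_j=T_j(U)$. For each window $j\le4K$, fix integers
$$0\le u_{ij}\le\lfloor V_i(T_j)-V_i(T_{j-1})\rfloor,\qquad\sum_iu_{ij}=U.$$
They depend only on the profile. A window is *interior* to round $r$ if it is contained in $[t_r,t_{r+1})$. A gradient is *fresh* if its job starts and ends in the same round. We use two facts.

- **(F1)** If $t_K>T_J$, then at most $K-1$ of the first $J$ windows are not interior. Indeed, each such window has one of $t_1,\dots,t_{K-1}$ in $(T_{j-1},T_j]$.
- **(F2)** If worker $i$ is active in round $r$, $t<t_{r+1}$, and $V_i(t)-V_i(t_r)\ge u$ for an integer $u$, then it has returned at least $u-1$ fresh gradients in that round by time $t$. Indeed, at most one unit of work goes to an older job. All workers together have returned fewer than $b$ by then.

**Busy mode.** By (F2), an interior window would supply at least $U-n=b$ fresh gradients, which is impossible. By (F1), $t_K\le T_K$.

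**Restart mode.** First ignore the budget. Let $u_i$ be the sum of $u_{ij}$ over the windows $j\le4K$ interior to round $r$. By (F2), $\sum_i(u_i-1)_+<b$. At most $Y_r$ workers have $u_i\ge1$. So, outside the event of Lemma 2, the number of interior windows is at most
$$\frac{Kb+\sum_rY_r}U\le\frac{3Kb}{\alpha U}\le K.$$
By (F1), $t_K\le T_{2K}$.

The total number of selections has mean at most $M/2$. It exceeds $M$ with probability at most $e^{-M/6}\le e^{-Kb/6}$. Otherwise the budget has no effect. By (4), the total failure probability is at most $2\rho$.

**Reserve mode.** The parameters satisfy
$$U\ge24\sqrt{n'b/\rho},\qquad\rho U\ge24b,\qquad\rho n'\ge b.\tag{6}$$
For the first inequality, use $n'\le n$ or $n'\le4KU$, according to which term defines $U$. The other two follow from $\rho n\ge b$. In particular, $\alpha\le1$.

*Step 1: good windows.* For $1\le a\le j$, let
$$A_j(a)=\{i:\ u_{ij}\ge1,\ \text{and }u_{ij'}=0\text{ for all }a\le j'<j\}.$$
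These sets grow with $a$. Let $a_j$ be the least $a\le j$ with $|A_j(a)|\ge U/2$, or $j+1$ if there is none. If $a_j>1$, define the weights
$$w_{ij}=u_{ij}-\mathbf 1[i\in A_j(a_j-1)].$$
They are nonnegative and sum to more than $U/2$. All these objects are deterministic. Call window $j$ *good* if both of the following hold.

- (i) If $a_j\le j$, then $A_j(a_j)$ contains at least $\rho U/4$ reserve workers.
- (ii) If $a_j>1$, then the workers outside the reserve have total weight at least $U/4$.

By (4) and (6), condition (i) fails with probability at most $e^{-\rho U/16}\le\rho$. Condition (ii) can fail only if the reserve has more than half the weight, which has probability at most $2\rho$ by Markov's inequality. The expected number of windows that are not good is thus at most $12\rho K$. With probability at least $1-6\rho$, there are at most $2K$ of them.

*Step 2: each good interior window contributes many reserve workers.* Let window $j$ be good and interior to round $r$, and let $a$ be the first window interior to that round.

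Suppose $a<a_j$. Then $A_j(a)\subseteq A_j(a_j-1)$. By (F2), each worker $i$ outside the reserve with $u_{ij}\ge1$ has returned by time $T_j$ at least
$$\sum_{j'=a}^ju_{ij'}-1\ \ge\ u_{ij}-\mathbf 1[i\in A_j(a)]\ \ge\ w_{ij}$$
fresh gradients. By (ii), the total is at least $U/4\ge b$, which is impossible.

Therefore $a\ge a_j$. By (i), $A_j(a)$ contains at least $\rho U/4$ reserve workers. Record the pair $(r,i)$ for each such worker $i$. The sets $A_j(a)$ for different windows of one round are disjoint, so no pair is recorded twice.

If $t_K>T_{4K}$ and at most $2K$ windows are not good, then (F1) leaves more than $K$ good interior windows. By (6), the number of recorded pairs then exceeds
$$K\rho U/4\ge6K\sqrt{\rho n'b}.\tag{7}$$

*Step 3: there are few pairs.* Let $\mathcal N$ be the set of workers with $u_{ij}>0$ for some $j\le4K$. It is deterministic, and $|\mathcal N|\le n'$. Draw the selections for all $K$ rounds in advance, and let $S$ count the selections of reserve workers in $\mathcal N$.

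Consider a recorded pair $(r,i)$. Worker $i$ can do a full unit of work in round $r$ before that round ends. If it is idle at $t_r$, it is counted by $Y_r$. Otherwise it is running a job started in an earlier round $r'$ in which it was selected, and this job ends before $t_{r+1}$. Only one job of worker $i$ from round $r'$ can outlast round $r'$. So the map $(r,i)\mapsto(r',i)$ is injective, and the number of pairs is at most $\sum_rY_r+S$.

Except with probability $e^{-\rho n'/3}\le\rho$, the set $\mathcal N$ contains at most $2\rho n'$ reserve workers. Given this, $S\le4\alpha\rho n'K$ except with probability $e^{-2\alpha\rho n'K/3}\le e^{-2Kb/3}\le\rho$. Together with Lemma 2, this shows that, except with probability $3\rho$, the number of pairs is at most
$$2Kb/\alpha+4\alpha\rho n'K=6K\sqrt{\rho n'b}.$$
This contradicts (7). Hence $\Pr(t_K>T_{4K})\le9\rho\le3\delta/4$. ∎

### A.4 The Proof of Theorem 1

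Lemmas 1 and 3 give the probability bound. Each $x_r$ is a linear combination of received gradients, so the algorithm is zero-respecting.

It remains to bound $U$. If reserve mode is not allowed, then $n<b/\rho$, so $n\le\min\{\sqrt{nb/\rho},Kb/\rho\}$. If restart mode is not allowed, then $n\le nKb/M$. In either case, busy mode is within a constant factor of the corresponding terms of (2). The smallest allowed $U$ is therefore $O(U_\star)$. ∎

## B The Proofs for Results in Section 5

### B.1 Preliminaries for the Lower Bounds

Let $\operatorname{prog}(x)$ be the index of the last nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$.

**Lemma 4** ([14, Lemma 2], based on [13]). For every $d\ge1$, there is a $152$-smooth function $h_d:\mathbb R^d\to\mathbb R$ with $h_d(0)-\inf h_d\le12d$ such that, for all $x$:

- $\|\nabla h_d(x)\|_\infty\le23$;
- $\operatorname{prog}(\nabla h_d(x))\le\operatorname{prog}(x)+1$;
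- $\|\nabla h_d(x)\|\ge1$ if $\operatorname{prog}(x)<d$.

Take $d=\lfloor D/7296\rfloor\ge8$ and
$$f(x)=\frac{608\epsilon^2}L\,h_d\Big(\frac{Lx}{304\epsilon}\Big).$$
Then Assumption 1 holds, and $\|\nabla f(x)\|\ge2\epsilon$ whenever $\operatorname{prog}(x)<d$.

As in [1, 14], the oracle returns $\nabla f(x)$ with coordinate $\operatorname{prog}(x)+1$, if it exists, multiplied by $\xi/q$. Here
$$\xi\sim\mathrm{Bernoulli}(q),\qquad q=\min\{1,(92\epsilon/\sigma)^{p/(p-1)}\}=O(1/B).$$
The oracle is unbiased, and it is exact if $q=1$. Otherwise its $p$th central moment is at most $(46\epsilon)^p\cdot2q^{1-p}\le\sigma^p$. Its answer has progress at most $\operatorname{prog}(x)+\xi$.

**The draws.** Fix $m\le n/2$. Divide time into unit slots $(s-1,s]$, and group them into phases of $\ell=\lfloor n/(2m)\rfloor\ge n/(4m)$ slots. In each slot, draw $m$ workers uniformly from those not yet drawn in the phase. Given the past, any particular worker is drawn with probability at most $2m/n$.

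We use three profiles, each with marked times $\theta_s$.

- *Plain.* A worker has power $1$ in the slots where it is drawn, and $0$ otherwise. Set $\theta_s=s-1$.
- *Masked.* In addition, all workers have power $1$ on $(s-1,s-1+3^{-s}]$. Set $\theta_s=s-1+3^{-s}$.
- *Fast.* Multiply the plain profile with $m=1$ by $\omega\in[1,2)$, and consider only the first phase. Set $\theta_s=s-1/2$.

We use the masked profile for monitored algorithms and the other two for online algorithms.

A job *ripens* in slot $s$ if it is running at $\theta_s$, its worker is drawn in slot $s$, and it has not ripened before. A job started at $\theta_s$ counts as running then. We sample the variable $\xi$ of a job when it ripens. All three profiles have the following properties.

- **(P1)** A job can end only strictly after the marked time at which it ripens.
- **(P2)** The algorithm's actions up to and including $\theta_s$ are determined by its own randomness, the draws before slot $s$, and the samples of jobs that ripened before slot $s$.

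For (P1), consider the work that a job receives before it ripens. In the plain profile, it receives at most a proper part of one slot. In the masked profile, it receives either at most $\sum_s3^{-s}=1/2$, or at most $1-3^{-s}+\sum_{s'>s}3^{-s'}<1$ for some $s$. In the fast profile, each worker has at most one slot. A job that ends must run for time $1/\omega>1/2$ in that slot, so it starts before the midpoint and ends after it.

Property (P2) follows from (P1). For a monitored algorithm we also use that the masked profile on $[0,\theta_s]$ does not depend on draw $s$.

Let $\lambda_s$ be the largest progress of the answers of all jobs that have ripened in slots $1,\dots,s$, with value $0$ if there are none. By (P1), points queried by a zero-respecting algorithm up to $\theta_s$ have progress at most $\lambda_{s-1}$. Hence $\lambda_s\le\lambda_{s-1}+1$. An increase requires a ripening job whose point has progress $\lambda_{s-1}<d$ and whose sample is $\xi=1$. For an integer $H$, success by time $H$ requires $\lambda_H=d$.

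For a phase with first slot $s_0$, let $I$ be the number of workers that are not running a previously unripe job at $\theta_{s_0}$. Set $I=0$ if $\lambda_{s_0-1}=d$.

**Lemma 5.** Consider the first $H$ slots, which meet $P=\lceil H/\ell\rceil$ phases. Suppose that $\mathbb EI\le\beta n$ in each of these phases and that the algorithm makes at most $M$ interruptions. Then
$$\mathbb E\lambda_H\le\min\Big\{H,\ qmH,\ P+\sqrt{8qmH(\beta P+M/n)}\Big\}.\tag{8}$$
If the algorithm succeeds by time $H$ with probability at least $3/4$, then $H\ge3d/4$ and
$$mH\ge cD\Big(B+\min\Big\{n,\sqrt{\frac{nB}\beta},\frac{DB}\beta,\frac{nDB}M\Big\}\Big).\tag{9}$$

*Proof.* The level rises by at most one per slot, and at most $m$ jobs ripen in a slot. This gives the first two bounds in (8).

Fix a phase with first slot $s_0$ and $\lambda_{s_0-1}<d$. Call a job *late* if, for some slot $s>s_0$ of the phase, it starts in $(\theta_{s-1},\theta_s]$ on a worker not drawn in slots $s_0,\dots,s-1$.

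A job that ripens in this phase and is not late was started by $\theta_{s_0}$. Its point has progress at most $\lambda_{s_0-1}$. Such jobs can therefore cause only the first increase of the phase.

By (P1), a worker cannot finish an unripe job before it is drawn. So each late job is either the first late job on a worker counted by $I$, or follows an interruption of its worker during the phase. Over all $P$ phases, the expected number of late jobs is at most $\beta nP+M$.

Let $F_s$ count the late jobs of the current phase that are running at $\theta_s$ on workers not yet drawn, at points of progress $\lambda_{s-1}$. By (P2), the conditional probability that a late job causes an increase in slot $s$ is at most $2qmF_s/n$. Fix $y>0$ and split these increases into two kinds.

- The expected number with $F_s\le y$ is at most $2qmyH/n$.
- Each increase with $F_s>y$ is associated with more than $y$ late jobs of progress $\lambda_{s-1}$. Different increases have different values of $\lambda_{s-1}$, so these sets of jobs are disjoint. The expected number of such increases is at most $(\beta nP+M)/y$.

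Therefore
$$\mathbb E\lambda_H\le P+\frac{2qmyH}n+\frac{\beta nP+M}y.$$
Taking the infimum over $y$ proves (8).

Now suppose the success probability is at least $3/4$, so that $\mathbb E\lambda_H\ge3d/4$. Put $N=mH$. Then $H\ge3d/4$, $N\ge3d/(4q)$, and $P\le1+4N/n$.

If $P\ge d/4$, then $d\ge8$ gives $N\ge nd/32$. Otherwise (8) gives
$$8qN\Big(\beta+\frac{4\beta N}n+\frac Mn\Big)\ge\frac{d^2}4.$$
One of the three terms on the left is at least $d^2/12$. Hence
$$N\ge\min\Big\{\frac{d^2}{96q\beta},\ d\sqrt{\frac n{384q\beta}},\ \frac{nd^2}{96qM}\Big\}.$$
Since $d=\Theta(D)$ and $q=O(1/B)$, these bounds together give (9). ∎

### B.2 The Proof of Theorem 2

Take $m=1$ and $H=JU$. In the plain and masked profiles, one worker can do a whole job in every slot, so $T_J(U)\le H$. The guarantee holds for each realization of the profile. It therefore gives success by time $H$ with probability at least $3/4$ for the random profile as well. It remains to choose $\beta$ in (9).

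For part 2, use the masked profile and $\beta=1$.

For parts 1 and 3, use the plain profile. A job that ripens in slot $s$ ends or is interrupted by time $s$. So $I$ counts only workers that are idle at the start of the phase, after the actions taken at that time. For an always-busy algorithm, $I=0$. Taking $\beta=0$ and $M=0$ proves part 3.

For part 1, we show that $\beta=\delta$ is valid. Fix a phase starting at time $t=s_0-1$ and a worker $i$. Define two modifications of the profile, both unchanged up to time $t$.

- In $\upsilon^0$, all powers vanish after $t$.
- In $\upsilon^\gamma$, worker $i$ has power $JU/\gamma$ on $(t,t+\gamma]$, and all other powers after $t$ vanish.

For $\upsilon^\gamma$ we have $T_J(U)\le t+\gamma$. Let $E_\gamma$ be the event that $\lambda_{s_0-1}<d$ and that worker $i$ is idle throughout $[t,t+\gamma]$ in the run on $\upsilon^0$.

Couple the two runs with the same randomness. On $E_\gamma$ they coincide, because an online algorithm cannot observe the power of an idle worker. No job ends after $t$, so every queried or output point has progress below $d$. The algorithm thus fails on $\upsilon^\gamma$. Its guarantee, averaged over the earlier draws, gives $\Pr(E_\gamma)\le\delta$.

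The algorithm takes finitely many actions in bounded time. So, as $\gamma\downarrow0$, the events $E_\gamma$ increase to the event that $\lambda_{s_0-1}<d$ and worker $i$ is idle at $t$. This event has probability at most $\delta$. Summing over $i$ gives $\mathbb EI\le\delta n$, and (9) proves part 1. ∎

### B.3 The Proof of Theorem 3

Rescale time so that $\tau=1$. The plain and masked profiles belong to $\mathcal V_m$. Apply Lemma 5 with $H=\lceil t\rceil$. For a monitored algorithm, use the masked profile and $\beta=1$. For an always-busy algorithm, use the plain profile and $\beta=0$, $M=0$.

In both cases $H\ge3d/4\ge6$, so $t\ge H/2$. Combining $H\ge3d/4$ with (9) gives the two claims. Replacing $\beta=1$ by $\delta=1/4$ changes only the constant. ∎

### B.4 The Proof of Theorem 4

For part 1, take windows of size $b$ for the original profile, and choose $u_{ij}$ as in Appendix A.3. With doubled powers, (F2) shows that an interior window would supply at least
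$$\sum_i(2u_{ij}-1)_+\ge\sum_iu_{ij}=b$$
fresh gradients. This is impossible, so (F1) gives $t_K\le T_K(b)$. Lemma 1 completes the proof.

For part 2, put $H=JU$. If $H>\lfloor n/2\rfloor$, the claim holds. Otherwise let the original profile be the plain one with $m=1$, so that $T_J(U)\le H$. The algorithm runs on the fast profile, within its first phase. Inequality (8) with $P=1$, $\beta=1$ and $M=0$ gives
$$\frac{3d}4\le1+\sqrt{8qH}.$$
Hence $H\ge d^2/(32q)\ge cD^2B$. ∎
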